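# Non-monotone Submodular Maximization on the Integer Lattice without Diminishing Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a non-negative lattice submodular function over a box in $\mathbb Z^n$ with sides at most $B$. Polynomial-time algorithms with ratio close to $\frac12$ have so far required DR-submodularity, which forces concavity along every coordinate line. We show that it suffices to be able to maximize the function along segments of such lines. For functions that are merely unimodal along coordinate lines, we obtain a $\frac1{2+\epsilon}$-approximation with $O(\frac n{\sqrt\epsilon}\log B)$ evaluations, a $\frac12$-approximation with $O(n^{3/2}\log B)$ evaluations, and a deterministic polynomial-time $\frac12$-approximation. To our knowledge, the best polynomial-time ratio for this class was $\frac13$. We also prove that every constant ratio requires $\Omega(n\log B)$ evaluations when $B\ge n^2$.

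## 1 Introduction

Many allocation problems ask how much of each item to use, and their objectives are naturally defined on integer vectors. Let $E=\{1,\dots,n\}$ and $\Omega=\{\mathbf x\in\mathbb Z^E:\mathbf 0\le\mathbf x\le\mathbf B\}$. A function $f:\Omega\to\mathbb R$ is *lattice submodular* if
$$f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\vee\mathbf y)+f(\mathbf x\wedge\mathbf y)\qquad(\mathbf x,\mathbf y\in\Omega).$$
Write $f_{\mathbf x,e}(t)$ for the value of $f$ at $\mathbf x$ with coordinate $e$ replaced by $t$. We call $f_{\mathbf x,e}$ a *section* in direction $e$. A lattice submodular function is *DR-submodular* exactly when all its sections are concave.

Soma and Yoshida (2017) gave a randomized $\frac1{2+\epsilon}$-approximation for non-negative DR-submodular functions. It uses $O(\frac n\epsilon\log R\log B)$ evaluations, where $R$ is the ratio of the largest value of $f$ to its smallest positive marginal gain. Ene and Nguyen (2016) obtained the ratio $\frac12$ with $O(n\log B)$ evaluations.

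Concavity is a fragile assumption. It can be destroyed by passing each coordinate through an increasing response curve, such as an S-shaped one. It can fail even for the revenue function in the experiments of Soma and Yoshida (Appendix B). Their reason for assuming it is that every univariate function is lattice submodular, so that $\Omega(B)$ queries are needed in general. We show that this one-dimensional obstacle is the only one.

### Our contributions

We maximize a lattice submodular function $f:\Omega\to\mathbb R_+$ given by an evaluation oracle. A *line search* returns a maximizer of a given section on a given interval.

A univariate function $\phi$ is *unimodal* if the sign of $\phi(t+1)-\phi(t)$, taken in $\{1,0,-1\}$, is non-increasing in $t$. Concavity asks this of the differences themselves. We call $f$ *unimodal* if all its sections are. A line search then costs $O(\log B)$ evaluations by binary search. We call $f$ *jointly unimodal* if every non-negative combination of two sections in the same direction is unimodal. This class contains the DR-submodular functions, even after an unknown strictly increasing change of each variable.

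All functions in the following table are non-negative and lattice submodular.

| Further assumption | Ratio | Evaluations | Reference |
|---|---|---|---|
| DR-submodular | $\frac1{2+\epsilon}$ | $O(\frac n\epsilon\log R\log B)$ | Soma and Yoshida |
| DR-submodular | $\frac12$ | $O(n\log B)$ | Ene and Nguyen |
| none | $\frac12$ | $O(nB)$ | Niazadeh et al. |
| unimodal | $\frac13$ | $O(n\log B)$ | Gottschalk and Peis, with binary search |
| jointly unimodal | $\frac12$ | $O(n\log B)$ | **Theorem 3** |
| unimodal | $\frac1{2+\epsilon}$ | $O(\frac n{\sqrt\epsilon}\log B)$ | **Theorem 5** |
| unimodal | $\frac12$ | $O(n^{3/2}\log B)$ | **Theorem 6** |
| unimodal | $\frac12$, deterministic | $\mathrm{poly}(n,\log B)$ | **Theorem 6** |

Theorems 5 and 6 are our main results. They hold for *every* non-negative lattice submodular function for which line search is available. Thus the theorem of Soma and Yoshida remains true without concavity, and its error term and randomness can be removed as well.

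The constant $\frac12$ cannot be raised with subexponentially many queries, even for set functions (Feige, Mirrokni, and Vondrák 2011). Theorem 7 shows that, for $B\ge n^2$, the number of evaluations is optimal in Theorem 3, and in Theorem 5 for fixed $\epsilon$.

### Double greedy without the concave envelope

In each coordinate, double greedy compares the gains $g$ and $h$ of its lower and upper solutions. Niazadeh, Roughgarden, and Wang (2018) reach $\frac12$ using the concave envelope of the curve $t\mapsto(g(t),h(t))$. Computing this envelope can take $\Omega(B)$ queries even when $f$ is unimodal (Appendix B).

We first show that three points of the curve suffice: a maximizer of $g$, a maximizer of $h$, and the point highest above the chord between them. With $K$ line searches, the third point can be located only up to a height error of order $1/K$. However, putting a little probability near a possible hidden peak earns a surplus that pays for this error. The resulting loss is of order $1/K^2$. Finally, branching at one coordinate gains $\Omega(1/n)$ in the ratio, which absorbs the loss when $K$ is of order $\sqrt n$.

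**Notations.** We put $B=\max\{2,\|\mathbf B\|_\infty\}$, fix a maximizer $\mathbf o$, and write $\mathrm{OPT}=f(\mathbf o)$. For a real $v$, let $v_-=\max\{-v,0\}$. Ratios of randomized algorithms are in expectation. As in Soma and Yoshida (2017), real arithmetic and sampling from $[0,1]$ have unit cost, and $\theta$ is the time for one evaluation.

## 2 Related work

The double greedy algorithm and its analysis through a hybrid of the current and optimal solutions are due to Buchbinder et al. (2015). Buchbinder and Feldman (2018) derandomized it by maintaining a distribution of small support, and we use their idea in Appendix A.

For DR-submodular functions on the lattice, Gu et al. (2022) give another $\frac12$-approximation based on binary search. Continuous versions appear in Niazadeh et al. (2018), Bian, Buhmann, and Krause (2019), and Buchbinder and Feldman (2024).

Without concavity, Gottschalk and Peis (2015) and Bian et al. (2017) obtain $\frac13$ from one-dimensional maximization. Du (2026) treats explicitly given quadratics. The closest work to ours is the general algorithm of Niazadeh et al. (2018). It is implemented by discretizing a Lipschitz function, and on the lattice it reads every point of two sections per coordinate. We take from it the payoff $U$ below, the use of the monotonicity of $g-h$, and the idea of mixing two points. Locating the level sets of a monotone function by binary search follows Soma and Yoshida, who apply it to marginal gains.

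Li et al. (2022) prove nearly linear query lower bounds for set functions.

## 3 Algorithms

We first reduce the analysis to an inequality for one coordinate. We then treat jointly unimodal functions, pass to ordinary line searches, and finally remove the error term.

### 3.1 The double greedy framework

Lattice submodularity implies that
$$f_{\mathbf x,e}-f_{\mathbf y,e}\ \text{ is non-decreasing whenever }\mathbf x\le\mathbf y.\tag{1}$$

A *state* $\sigma=(\mathbf x,\mathbf y)$ consists of two vectors that agree on an initial segment of the coordinates and equal $\mathbf 0$ and $\mathbf B$, respectively, on the rest. A *step* takes the next coordinate $e$, chooses a value $z$, and sets $\mathbf x(e)=\mathbf y(e)=z$. Before the step, define
$$g=f_{\mathbf x,e}-f(\mathbf x),\qquad h=f_{\mathbf y,e}-f(\mathbf y),\qquad S=g+h,\qquad u=g-h.$$
Then $g(0)=h(\mathbf B(e))=0$, and $u$ is non-decreasing. Define
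$$\begin{aligned}U(z,t)&=S(z)-2\max\{g(t)-g(z),\,h(t)-h(z)\}\\&=2S(z)-S(t)-|u(t)-u(z)|.\end{aligned}\tag{2}$$
The maximum equals its first argument when $t\ge z$ and its second when $t\le z$.

Let $\hat{\mathbf o}=(\mathbf o\vee\mathbf x)\wedge\mathbf y$ and
$$\Phi(\sigma)=2f(\hat{\mathbf o})+f(\mathbf x)+f(\mathbf y).$$
Initially $\Phi=2\,\mathrm{OPT}+f(\mathbf 0)+f(\mathbf B)$. At the end, $\Phi$ is four times the value of the output.

A step with random choice $Z$ is *$\epsilon$-good* if $\mathbf E[U(Z,t)]\ge-\epsilon\,\mathbf E[S(Z)]$ for every fixed $t$. The expectations are over both the current state and $Z$.

**Lemma 1.** *A step that chooses $z$ increases $\Phi$ by at least $U(z,\mathbf o(e))$. Suppose that we start from a state $\sigma$ and all steps are $\epsilon$-good. Then the state $\sigma'$ after any fixed number of steps and the output $\mathbf z$ satisfy*
$$\mathbf E[\Phi(\sigma')]\ge\Phi(\sigma)-2\epsilon\,\mathrm{OPT},\qquad(4+2\epsilon)\,\mathbf E[f(\mathbf z)]\ge\Phi(\sigma).$$
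*In particular, starting from $(\mathbf 0,\mathbf B)$ gives a $\frac1{2+\epsilon}$-approximation.*

*Proof.* Put $t=\mathbf o(e)$ and $\phi=f_{\hat{\mathbf o},e}$. The change in $\Phi$ is $S(z)-2(\phi(t)-\phi(z))$. By (1), both $g-\phi$ and $\phi-h$ are non-decreasing. Hence $\phi(t)-\phi(z)$ is at most $g(t)-g(z)$ if $t\ge z$, and at most $h(t)-h(z)$ if $t\le z$. This proves the first claim.

The values $S(Z)$ telescope. Since $f\ge0$, summing over the steps up to $\sigma'=(\mathbf x',\mathbf y')$ gives
$$\mathbf E[\Phi(\sigma')]\ge\Phi(\sigma)-\epsilon\,\mathbf E[f(\mathbf x')+f(\mathbf y')].$$
Both inequalities follow. ∎

### 3.2 Algorithm with three searches per coordinate

Fix a state. Let $r$ maximize $g$ and let $l$ maximize $h$. If one of these points maximizes both functions, set both $l$ and $r$ to that point. Put
$$\alpha=g(r)-g(l),\qquad\beta=h(l)-h(r),\qquad w=\alpha+\beta,\qquad M=g(r)+h(l).$$
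By (1), we have $g(l)\ge h(l)-h(0)\ge0$ and $h(r)\ge g(r)-g(\mathbf B(e))\ge0$. Thus $M\ge w\ge0$.

If $l=r$, then $w=0$ and $U(l,t)\ge S(l)=M\ge0$ for all $t$, and we choose $z=l$.

Otherwise $\alpha,\beta>0$, and $l<r$ because $u(r)-u(l)=w>0$. We always choose $z\in[l,r]$. For such $z$, we have $U(z,t)\ge U(z,r)$ when $t>r$, and $U(z,t)\ge U(z,l)$ when $t<l$. It therefore suffices to bound $U(z,t)$ for $t\in[l,r]$.

Let $a=\alpha/w$ and $b=\beta/w$. Define the *position* and *height* of $t\in[l,r]$ by
$$\lambda(t)=\frac{u(t)-u(l)}w\in[0,1],\qquad c(t)=\frac{b(g(t)-g(l))+a(h(t)-h(l))}w.$$
Then $c(l)=c(r)=0$, and
$$\frac{g(t)-g(l)}w=a\lambda(t)+c(t),\qquad\frac{h(t)-h(r)}w=b(1-\lambda(t))+c(t).\tag{3}$$
Since $h\le h(l)$ and $g\le g(r)$,
$$c(t)\le\min\{b\lambda(t),\,a(1-\lambda(t))\}.\tag{4}$$

For a *pivot* $s\in[l,r]$, define a distribution $\mathcal D_s$ as follows.

- If $\lambda(s)\ge a$, it gives probability $p=a/\lambda(s)$ to $s$ and the rest to $l$.
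- If $\lambda(s)<a$, it gives probability $p=b/(1-\lambda(s))$ to $s$ and the rest to $r$.

In both cases the expected position is $a$.

> **Algorithm 1: Double greedy with pivots**
>
> 1. Set $\mathbf x\leftarrow\mathbf 0$ and $\mathbf y\leftarrow\mathbf B$.
> 2. For $e=1,\dots,n$:
>    - Compute $l$ and $r$ by two line searches.
>    - If $l=r$, set $z\leftarrow l$. Otherwise select a pivot $s$ and draw $z\sim\mathcal D_s$.
>    - Set $\mathbf x(e)\leftarrow z$ and $\mathbf y(e)\leftarrow z$.
> 3. Return $\mathbf x$.

The surplus mentioned in the introduction is measured by
$$\Gamma(s,t)=\min\{\lambda(s),\lambda(t)\}-\lambda(s)\lambda(t)\in[0,\tfrac14].$$

**Lemma 2.** *For $s,t\in[l,r]$ and $Z\sim\mathcal D_s$,*
$$\frac{\mathbf E[U(Z,t)]}w\ge2c(s)-2c(s)_--2c(t)+\frac12\Gamma(s,t).$$

*Proof.* By (3) and $g(l),h(r)\ge0$,
$$S(z)/w\ge a\lambda(z)+b(1-\lambda(z))+2c(z).$$
Also by (3), the maximum in (2), divided by $w$, equals
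$$\begin{aligned}&c(t)-c(z)+\max\{a(\lambda(t)-\lambda(z)),\,b(\lambda(z)-\lambda(t))\}\\&\quad=c(t)-c(z)+a\lambda(t)(1-\lambda(z))+b\lambda(z)(1-\lambda(t))-\Gamma(z,t).\end{aligned}$$
We have $\mathbf E[\lambda(Z)]=a$, and both $c$ and $\Gamma(\cdot,t)$ vanish at $l$ and $r$. With $d=|a-b|$, taking expectations gives
$$\mathbf E[U(Z,t)]/w\ge d^2+4p\,c(s)-2c(t)+2p\,\Gamma(s,t).\tag{5}$$

We claim that
$$4p\,c(s)\ge2c(s)-2c(s)_--d^2/4.\tag{6}$$
This is immediate if $c(s)\le0$ or $p\ge\frac12$, so assume that $c(s)>0$ and $p<\frac12$. By symmetry, let $a\ge b$, so that $2b=1-d$. Write $\lambda=\lambda(s)$. Since $a\ge\frac12$, we must have $p=b/(1-\lambda)$, and $p<\frac12$ gives $\lambda<d$. By (4),
$$2c(s)(1-2p)\le\lambda(1-d)\,\frac{d-\lambda}{1-\lambda}\le\lambda(d-\lambda)\le\frac{d^2}4,$$
which proves (6).

Finally, $2p\ge2\min\{a,b\}=1-d$. Writing $\Gamma=\Gamma(s,t)$, we get
$$\tfrac34d^2+2p\Gamma\ge\Gamma+\tfrac34d^2-d\Gamma\ge\Gamma-\tfrac13\Gamma^2\ge\tfrac12\Gamma.$$
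Combining this with (5) and (6) proves the lemma. ∎

**Theorem 3.** *Let $f$ be non-negative and lattice submodular. If each pivot maximizes $\beta g+\alpha h$ on $[l,r]$, then Algorithm 1 is a $\frac12$-approximation. If $f$ is jointly unimodal, it runs in $O(n\log B\cdot(\theta+1))$ time.*

*Proof.* Such a pivot $s$ maximizes $c$, so $c(s)\ge\max\{c(t),0\}$ for all $t\in[l,r]$. By Lemma 2 every step is $0$-good, and Lemma 1 applies. For jointly unimodal $f$, each of the three maximizations is a binary search. ∎

### 3.3 Algorithm with ordinary line searches

We now select the pivot without maximizing a combination of sections.

Let $J\subseteq[0,1]$ be an interval. Since $\lambda$ is non-decreasing, the *cell* $\{t\in[l,r]:\lambda(t)\in J\}$ is an interval of integers, and two binary searches find it. If the cell is non-empty, one line search finds a maximizer $s$ of $g$ on it. We call $s$ its *representative*. By (3),
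$$c(t)\le c(s)+|J|\quad\text{for every $t$ in the cell.}\tag{7}$$

Let $\delta=4^{-j}$ for an integer $j\ge1$. Put $m=2j+1$ and $\eta=2^{-j}/256$. For each $k=1,\dots,m$ there are two *bands of level $k$*,
$$[2^{-k-1},2^{-k}]\qquad\text{and}\qquad[1-2^{-k},1-2^{-k-1}].$$
A band $A$ of level $k$ has *mesh* $\mu_A=\eta(2/3)^k$ and *weight* $\pi_A=2^{k+4}\mu_A$. Summing geometric series gives
$$\sum_A\pi_A\le128\eta\left(\tfrac43\right)^m\le\tfrac23,\qquad\sum_A4\pi_A\mu_A\le128\eta^2\sum_{k\ge1}\left(\tfrac89\right)^k=\frac\delta{64}.\tag{8}$$

> **Algorithm 2: Pivot selection for Algorithm 1**
>
> 1. Divide each band $A$ into as few intervals of length at most $\mu_A$ as possible. Compute the representatives of the non-empty cells.
> 2. For each band $A$ with a non-empty cell, let $s_A$ be its representative of greatest height.
> 3. Let $s^*$ have the greatest height among $l$ and all the $s_A$. Put $c^*=c(s^*)\ge0$.
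> 4. Call $A$ *active* if $s_A$ exists and $c(s_A)\ge c^*-\mu_A$.
> 5. Return $s_A$ with probability $\pi_A$ for each active $A$. Return $s^*$ with the remaining probability.

A band of level $k$ has at most $(3/4)^k/(2\eta)+1$ cells. The total number of cells is therefore at most $3/\eta+2m=O(\delta^{-1/2})$.

**Lemma 4.** *If Algorithm 1 selects its pivots by Algorithm 2, then in every state,*
$$\mathbf E[U(Z,t)]\ge-\delta w\quad\text{for all }t,\qquad\text{and}\qquad w\le4\,\mathbf E[S(Z)].$$
*In particular, every step is $4\delta$-good.*

*Proof.* The case $l=r$ was handled above. Let $l<r$ and $t\in[l,r]$. An active band satisfies $c(s_A)\ge c^*-\mu_A$, and hence $c(s_A)_-\le\mu_A$. Averaging Lemma 2 over the pivot and using (8), we obtain
$$\frac{\mathbf E[U(Z,t)]}w\ge2(c^*-c(t))-\frac\delta{64}+\frac12\sum_{A\text{ active}}\pi_A\Gamma(s_A,t).\tag{9}$$
There are three cases.

If $c(t)\le c^*$, the right side of (9) is at least $-\delta/64$.

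If $\lambda(t)$ lies in no band, then (4) gives $c(t)\le2^{-m-1}=\delta/4$. The right side is then at least $-\delta/2-\delta/64$.

Otherwise $c(t)>c^*$ and $\lambda(t)$ lies in a band $A$, say of level $k$. By (7),
$$c^*<c(t)\le c(s_A)+\mu_A\le c^*+\mu_A.$$
Thus $A$ is active, and $2(c^*-c(t))\ge-2\mu_A$. Now $\Gamma(s_A,t)$ is the smaller of the two positions times one minus the larger. Both positions lie in $A$, so $\Gamma(s_A,t)\ge2^{-k-2}$. Hence $\frac12\pi_A\Gamma(s_A,t)\ge2\mu_A$, and the right side of (9) is at least $-\delta/64$.

This proves the first inequality. For the second, (2) gives
$$U(z,r)+U(z,l)\le4S(z)-2M\le4S(z)-2w.$$
Therefore $4\,\mathbf E[S(Z)]\ge2(1-\delta)w\ge w$. ∎

**Theorem 5.** *Let $f$ be non-negative and lattice submodular, and let $0<\epsilon\le1$. There is a randomized $\frac1{2+\epsilon}$-approximation algorithm that uses $O(n/\sqrt\epsilon)$ line searches and $O(\frac n{\sqrt\epsilon}\log B)$ evaluations and arithmetic operations. If $f$ is unimodal, its total running time is $O(\frac n{\sqrt\epsilon}\log B\cdot(\theta+1))$.*

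*Proof.* Run Algorithms 1 and 2, with $\delta$ the largest power of $\frac14$ that is at most $\epsilon/4$. Lemmas 1 and 4 give the ratio. Each coordinate has $O(\epsilon^{-1/2})$ cells, and each cell costs two binary searches and at most one line search. ∎

### 3.4 Algorithms with ratio exactly 1/2

The error term and the randomness can both be removed at polynomial cost. Appendix A contains the proof.

**Theorem 6.** *Let $f$ be non-negative and lattice submodular.*

1. *There is a randomized $\frac12$-approximation algorithm that uses $O(n^{3/2})$ line searches and $O(n^{3/2}\log B)$ evaluations and arithmetic operations.*
2. *There is a deterministic $\frac12$-approximation algorithm that uses $\mathrm{poly}(n,\log B)$ line searches, evaluations, and arithmetic operations.*

*If $f$ is unimodal, the same bounds on evaluations and operations hold without a line search oracle.*

## 4 Lower bound

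One evaluation involves all $n$ coordinates and returns an exact real number. It could therefore conceivably advance many binary searches at once. We rule this out by giving the marginal gains widely separated random magnitudes.

**Theorem 7.** *Fix $\gamma\in(0,1)$. Let $n$ be sufficiently large, and let $\mathbf B(e)=B\ge n^2$ for all $e$. Every randomized $\gamma$-approximation algorithm for non-negative, jointly unimodal, lattice submodular functions makes at least $\frac\gamma{24}n\log_2B-1$ evaluations in the worst case.*

*Proof.* **The instances.** Number the pairs $(e,t)\in E\times\{1,\dots,B\}$ by $j=1,\dots,N$. Choose $\mathbf o$ uniformly from $\{1,\dots,B\}^E$ and, independently, $\xi$ uniformly from $(0,1)^N$. Let $\rho\in(0,\frac12]$ be specified below. For $j=(e,t)$, put $Y_j=\rho^j\xi_j$ if $t\le\mathbf o(e)$, and $Y_j=-\rho^j\xi_j$ otherwise. Let $\chi(\mathbf x)\in\{0,1\}^N$ indicate the pairs with $t\le\mathbf x(e)$, and define
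$$f(\mathbf x)=1+|\{e:\mathbf x(e)=\mathbf o(e)\}|+\langle\chi(\mathbf x),Y\rangle.$$
The last term has absolute value at most $1$, so $f\ge0$ and $f(\mathbf o)\ge n$. The function is separable, hence lattice submodular. Every section in direction $e$ increases strictly up to $\mathbf o(e)$ and then decreases strictly, so $f$ is jointly unimodal.

By averaging, it suffices to consider a deterministic algorithm on this random instance. We may assume that it makes exactly $q\le\frac\gamma{24}n\log_2B$ queries, the last of which is its output.

**Normalizing the answers.** Given a query sequence $Q=(\mathbf x_1,\dots,\mathbf x_q)$, construct $v_1,\dots,v_q\in\mathbb R^N$ as follows. Subtract multiples of $v_1,\dots,v_{i-1}$ from $\chi(\mathbf x_i)$ until its first non-zero position differs from theirs. Scale that entry to $1$, and call the result $v_i$. If the vector becomes zero, let $v_i$ be the unit vector at the first unused position.

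The vectors $v_i$ have distinct leading positions $p_i$. Each $v_i$ depends only on $\mathbf x_1,\dots,\mathbf x_i$, and $\chi(\mathbf x_i)$ lies in the span of $v_1,\dots,v_i$. There are finitely many sequences $Q$, so all entries of all these vectors are bounded in absolute value by some $K\ge1$. Take $\rho=1/(K+1)$. Then
$$\zeta^Q_i:=\rho^{-p_i}\langle v_i,Y\rangle\in[-2,2].$$

Fix $Q$, $\mathbf o$, and the $\xi_j$ at non-leading positions. The map from the remaining $\xi_j$ to $\zeta^Q$ is affine. When ordered by leading position, it is triangular with diagonal entries $\pm1$. Consequently, for every fixed $Q$ and measurable $X\subseteq\mathbb R^q$,
$$\Pr[\zeta^Q\in X\mid\mathbf o]\le\operatorname{vol}(X).\tag{10}$$

**Counting hits.** The *pattern* of a run is the map $H:E\to\{0,\dots,q\}$ for which $H(e)$ is the first $i$ with $\mathbf x_i(e)=\mathbf o(e)$, or $0$ if there is none. Let $|H|$ be the number of its non-zero entries.

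The run can be replayed from $H$ and $\zeta$. Indeed, the middle term of $f(\mathbf x_i)$ counts the $e$ with $1\le H(e)\le i$ and $\mathbf x_i(e)=\mathbf x_{H(e)}(e)$. The last term is a known linear combination of $\zeta_1,\dots,\zeta_i$. Let $X_{H,Q}\subseteq[-2,2]^q$ be the set of $\zeta$ for which the replay produces $Q$. For fixed $H$, these sets are disjoint.

A run with pattern $H$ and queries $Q$ has $\zeta^Q\in X_{H,Q}$. Moreover, $H$ and $Q$ prescribe $|H|$ coordinates of $\mathbf o$. By (10),
$$\Pr[\text{the pattern is }H]\le\sum_QB^{-|H|}\operatorname{vol}(X_{H,Q})\le4^qB^{-|H|}.$$
There are $\binom nkq^k$ patterns with $|H|=k$. For large $n$, the assumption $B\ge n^2$ gives $q\le B^{2/3}$. Hence
$$\Pr[|H|\ge\gamma n/2]\le4^q\,2^n(q/B)^{\gamma n/2}\le\bigl(2B^{-\gamma/12}\bigr)^n=o(1).$$
The expected value of the output is at most $2+\gamma n/2+o(n)$, which is less than $\gamma n$. ∎

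**Remark 8.** The factor $\log B$ in Theorem 7 is the price of giving up concavity. For DR-submodular functions, a $0$-good step needs only eight evaluations (Appendix C). Lemma 1 then gives the ratio $\frac12$ with $8n$ evaluations.

## 5 Conclusions

A non-negative lattice submodular function can be maximized within a factor of $\frac12$ in polynomial time, even deterministically, whenever its sections can be maximized on intervals in polynomial time. For unimodal functions and $B\ge n^2$, every fixed ratio below $\frac12$ has query complexity $\Theta(n\log B)$. For jointly unimodal functions, this also holds at $\frac12$.

For unimodal functions at ratio exactly $\frac12$, our bounds differ by a factor of $\sqrt n$. We leave this gap open. We have not optimized the constants in Algorithm 2 or evaluated it experimentally.

## Appendix A: Proof of Theorem 6

The first lemma shows that trying a constant number of values in one coordinate produces a definite gain.

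**Lemma 9.** *For any non-final state $\sigma$, we can compute at most $14$ successor states, one of which has potential at least $\Phi(\sigma)+M(\sigma)/8$. This takes $O(1)$ line searches and $O(\log B)$ evaluations.*

*Proof.* If $l=r$, choose $z=l$, for which $U(l,t)\ge M$. Otherwise divide $[0,1]$ into twelve equal intervals. Try $l$, $r$, and the representatives of the non-empty cells. By Lemma 1, it suffices to show that for each $t\in[l,r]$, one of these values has $U(\cdot,t)\ge M/8$.

Let $z$ represent a cell containing $t$. Then $g(z)\ge g(t)$ and $|u(z)-u(t)|\le w/12$. Since $S=2g-u$, we have $S(z)\ge S(t)-w/12$. By (2),
$$U(z,t)\ge S(t)-w/4.$$
Also, $S(l)+S(r)\ge M$, so (2) gives
$$U(l,t)+U(r,t)\ge2M-2S(t)-w.$$
Thus $2U(z,t)+U(l,t)+U(r,t)\ge2M-\frac32w\ge M/2$, and one of the three payoffs is at least $M/8$. ∎

Next we keep the distribution of the state explicitly. Preserving the expected payoff against every $t$ would require up to $B+1$ constraints. The monotonicity of $u$ lets us use far fewer.

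**Lemma 10.** *Let $0<\epsilon\le1$. From any starting state, we can deterministically compute the distributions of all states of a run with $\epsilon$-good steps. Each has support of size $O(n/\epsilon)$, and the cost is polynomial in $n$, $1/\epsilon$, and $\log B$.*

*Proof.* Let $\delta$ be the largest power of $\frac14$ that is at most $\epsilon/12$. Suppose that the current distribution is supported on $N$ states, with probabilities $p_\sigma$. For each state, compute the distribution of $Z$ from Lemma 4 explicitly. This gives a distribution $\nu$ on pairs $(\sigma,z)$. With $W=\sum_\sigma p_\sigma w_\sigma$, we have
$$\mathbf E_\nu[U_\sigma(z,t)]\ge-\delta W\quad\text{for all }t,\qquad W\le4\,\mathbf E_\nu[S_\sigma(z)].$$

Let $\bar u_\sigma(t)$ be the value of $u_\sigma$ at the point of $[l_\sigma,r_\sigma]$ nearest to $t$. For $z\in[l_\sigma,r_\sigma]$, (2) gives
$$U_\sigma(z,t)=2S_\sigma(z)-|\bar u_\sigma(t)-u_\sigma(z)|-C_\sigma(t),\tag{11}$$
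where $C_\sigma(t)=S_\sigma(t)+|u_\sigma(t)-\bar u_\sigma(t)|$ does not depend on $z$.

The function $V=\sum_\sigma p_\sigma\bar u_\sigma$ is non-decreasing, with total increase $W$. For $i=0,\dots,1/\delta$, find by binary search the smallest $t$ with $V(t)\ge V(0)+i\delta W$. Let $T$ be the set of these points. For every $t$, there is $t'\in T$ with $t'\le t$ and
$$\sum_\sigma p_\sigma|\bar u_\sigma(t)-\bar u_\sigma(t')|=V(t)-V(t')\le\delta W.\tag{12}$$

Replace $\nu$ by a distribution $\nu'$ on a subset of its support, preserving

- the $N$ marginals $p_\sigma$,
- the expectation of $S_\sigma(z)$, and
- the expectation of $|\bar u_\sigma(t')-u_\sigma(z)|$ for each $t'\in T$.

These are at most $N+1/\delta+2$ linear equations. While the support is larger than this, Gaussian elimination finds a non-zero kernel vector on the support, and we move along it until a probability vanishes. We thus obtain $\nu'$ with support of size at most $N+1/\delta+2$.

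By (11) and (12), the replacement changes the expectation of $U_\sigma(z,t)$ by at most $2\delta W$ for every $t$. Therefore
$$\mathbf E_{\nu'}[U_\sigma(z,t)]\ge-3\delta W\ge-\epsilon\,\mathbf E_{\nu'}[S_\sigma(z)].$$
The step defined by $\nu'$ is $\epsilon$-good, and it adds $O(1/\epsilon)$ states. ∎

*Proof of Theorem 6.* Put $\epsilon=1/(48n)$. Let $\sigma_0,\dots,\sigma_n$ be a run from $(\mathbf 0,\mathbf B)$ with $\epsilon$-good steps. In every step $S(Z)\le M$, and the run has ratio at least $\frac13$. Telescoping gives
$$\sum_{k=0}^{n-1}\mathbf E[M(\sigma_k)]\ge\tfrac23\mathrm{OPT}-f(\mathbf 0)-f(\mathbf B).$$
Lemma 1 gives $\mathbf E[\Phi(\sigma_k)]\ge(2-2\epsilon)\mathrm{OPT}+f(\mathbf 0)+f(\mathbf B)$. Hence, for an independent uniform $k\in\{0,\dots,n-1\}$,
$$\mathbf E\Bigl[\Phi(\sigma_k)+\frac{M(\sigma_k)}8\Bigr]\ge\Bigl(2-2\epsilon+\frac1{12n}\Bigr)\mathrm{OPT}=(2+2\epsilon)\mathrm{OPT}.\tag{13}$$

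For part 1, draw $k$ and run the algorithm of Theorem 5 up to $\sigma_k$. Compute the successors from Lemma 9, complete each with the same algorithm, and return the best output. By (13), the successor of greatest potential has expected potential at least $(2+2\epsilon)\mathrm{OPT}$. By Lemma 1, its completion $\mathbf z$ satisfies $4\,\mathbf E[f(\mathbf z)]\ge2\,\mathrm{OPT}$. The cost is that of $O(1)$ runs with $\epsilon=\Theta(1/n)$.

For part 2, compute the run by Lemma 10. Apply Lemma 9 to every state in the supports of $\sigma_0,\dots,\sigma_{n-1}$. Complete every successor by Lemma 10, and return the best vector in any final support. By (13), some successor has potential at least $(2+2\epsilon)\mathrm{OPT}$. By Lemma 1, the final support of its completion contains a vector of value at least $\mathrm{OPT}/2$. There are $O(n^3)$ completions, each of polynomial cost. ∎

## Appendix B: Examples of unimodal functions

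**Changes of variables.** Let $F$ be lattice submodular and coordinate-wise concave on a real box. Let $\psi_1,\dots,\psi_n$ be strictly increasing, and put
$$f(\mathbf x)=F\bigl(\psi_1(\mathbf x(1)),\dots,\psi_n(\mathbf x(n))\bigr).$$
Increasing maps commute with $\vee$ and $\wedge$, so $f$ is lattice submodular. A non-negative combination of sections in direction $e$ has the form $\phi\circ\psi_e$ with $\phi$ concave. Its differences have the signs of successive secant slopes of $\phi$, which are non-increasing. Thus $f$ is jointly unimodal. Our algorithms need no access to $F$ or the $\psi_e$.

**Revenue maximization.** The expected revenue in the model of Soma and Yoshida is
$$f(\mathbf x)=\sum_{i\ne j}w_{ij}(1-q^{\mathbf x(i)})q^{\mathbf x(j)},\qquad w_{ij}\ge0,\quad0<q<1.$$
It has the form above, with $F$ multilinear and $\psi_e(t)=1-q^t$. It is not DR-submodular in general. For a single undirected edge of weight one,
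$$f(s,t)=q^t+q^s(1-2q^t),$$
which is strictly convex in $s$ once $q^t<\frac12$.

**Unimodality without joint unimodality.** Take any $\phi:\{0,\dots,B\}\to[0,1]$ with $\phi(0)=\phi(B)=0$. On $\{0,\dots,B\}\times\{0,1\}$, put
$$f(t,0)=2t+\phi(t),\qquad f(t,1)=2(B-t).$$
The first section is strictly increasing and the second is strictly decreasing, so $f$ is lattice submodular and unimodal. In the first step, $\alpha=\beta$ and $g+h=2B+\phi$. Finding the highest point above the chord, or the concave envelope, therefore requires maximizing $\phi$. This takes $\Omega(B)$ queries.

## Appendix C: Proof of Remark 8

Let $f$ be DR-submodular, and assume $\mathbf B(e)\ge1$. Interpolate $g$ and $h$ linearly between integers. For an integer $t$, the function $U(\cdot,t)$ is linear between consecutive integers. It therefore suffices to find a real $z$ with $U(z,t)\ge0$ for all $t$, and to round it to an adjacent integer without bias.

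Rescale the coordinate to $[-1,1]$. The functions $g$ and $h$ are concave, $g-h$ is non-decreasing, and $g(-1)=h(1)=0$. Let $L(t)$ be the maximum in (2). We need $2L(t)\le S(z)$ for all $t$.

In this appendix, put $a=g(0)$ and $b=h(0)$. By symmetry, assume $a\ge b$. Concavity gives
$$g(t)\le(1+t)a\quad(t\ge0),\qquad h(t)\le(1-t)b\quad(t\le0).$$
Moreover, $a\ge g(1)-g(0)\ge h(1)-h(0)=-b$, so $a\ge|b|$. If $a=b$, then $z=0$ works. Otherwise let
$$\tau=\frac{a-b}{3a-b}\in(0,\tfrac12],\qquad s=\frac{g(\tau)-a}\tau.$$
Concavity gives $h(\tau)\ge(1-\tau)b$ and $s\le a$. Since $g-h$ is non-decreasing, we also have $s\ge-b$.

If $s<b$, choose $z=0$. Here $b>0$. We have $L(t)\le b$ for $t\le0$, $L(t)\le\tau a$ for $0\le t\le\tau$, and $L(t)\le ts\le b$ for $t\ge\tau$. Each bound is at most $(a+b)/2=S(0)/2$.

If $s\ge b$, choose $z=\tau$. Here $s\ge0$ and $S(\tau)\ge a+\tau s+(1-\tau)b$. We check three ranges.

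- For $t\ge\tau$, we have $L(t)\le(1-\tau)s$. Since $(2-3\tau)s\le(2-3\tau)a=a+(1-\tau)b$, it follows that $2(1-\tau)s\le S(\tau)$. In particular, $S(\tau)\ge0$.
- For $0\le t<\tau$, we may assume $L(t)>0$. From $h(t)\le b+g(t)-a\le b+\tau a$, we get $L(t)\le\tau(a+b)\le a\le g(\tau)$. Concavity gives $L(t)\le\frac{\tau-t}{1-\tau}h(\tau)\le h(\tau)$. Adding the two bounds gives $2L(t)\le S(\tau)$.
- For $t\le0$, if $b\le0$, then $h(t)\le b\le h(\tau)$ and $L(t)\le0$. If $b>0$, then $L(t)\le(1+\tau)b$ and $2\tau b\le a-b$, so $2L(t)\le a+b\le S(\tau)$.

The step reads $f(\mathbf x)$, $f(\mathbf y)$, and at most three interpolated values, each of which costs at most two evaluations. ∎
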